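# Minimal path extensions for universal approximation with non-geometric signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceylan, Kwossek and Prömel proved that, for $p\in(2,3)$, linear functionals of the signature of a $d$-dimensional non-geometric $p$-rough path are universal on compact sets once the path is extended by time and its $d(d+1)/2$ bracket terms. We determine how far this extension can be reduced. If the channels added besides time are linear combinations of bracket terms, then $d(d+1)/2$ of them are needed, already for a Brownian motion with random covariance. In contrast, a single scalar moving average of the path can replace all of them. More generally, time and one explicit Lipschitz channel suffice for every $d$ and every $p>2$. This channel can be computed from the first $m$ signature levels if $p\le 2(m+1)$. For $p>2(m+1)$, no finite family of channels of complementary Young regularity computed from these levels suffices. Finally, for $p\in(2,3)$ and relatively compact families with uniformly convergent quadratic variation, time alone suffices for the $\gamma$-signature for every $\gamma\in(0,1]$, but not in the Itô case $\gamma=0$.

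**Key words:** signature; universal approximation; non-geometric rough path; path extension; quadratic variation; Wiener chaos.

**MSC 2020 Classification:** Primary: 60L10; Secondary: 60H05; 60H07; 41A65.

## 1. Introduction

Signature methods replace a nonlinear functional of a path by a linear combination of its iterated integrals. A path with $D$ components, or *channels*, has $D^k$ iterated integrals of order $k$. It therefore matters how many channels have to be added to the data before the signature is computed.

For weakly geometric rough paths, time is enough. The signature coordinates then span a point-separating algebra, and the Stone–Weierstrass theorem shows that they approximate all continuous functionals on compact sets; see [LLN13, CPS25]. For Itô integrals, and for non-geometric rough paths in general, the coordinates no longer span an algebra.

Several remedies are known. Benth, Harang and Straum [BHS24] use polynomials of the signature. Ali and Feng [AF25] use the branched signature, which can be encoded in a geometric signature over a larger alphabet [HK15, BC19]. Guo, Wang and Zhang [GWZ26] treat diffusions that can be transformed to have constant volatility.

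The work closest to ours is that of Ceylan, Kwossek and Prömel [CKP26]. For $p\in(2,3)$, they extend a $d$-dimensional rough path $\mathbf X$ by time and by its bracket $[\mathbf X]$. The resulting signature satisfies a quasi-shuffle identity, and its linear functionals are universal [CKP26, Theorem 2.8]. The extended path has $1+d+d(d+1)/2$ channels. They also note that the brackets may be omitted when they are linear in time and the path [CKP26, Remark 2.10].

We ask how much of this extension is necessary. The answer depends on which channels are allowed.

In Sections 3 and 4 we show that, for $p\in(2,3)$, the brackets cannot be compressed linearly. For a linear map $L$, the signature of $(t,X,L[\mathbf X])$ is universal on all compact sets if and only if $L$ is injective. On the other hand, for distinct real numbers $\lambda_1,\dots,\lambda_d$, the signature of the $(d+2)$-dimensional path
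$$
\Big(t,\ X_t,\ \sum_{i=1}^d\int_0^t e^{-\lambda_i(t-u)}X^i_u\,\mathrm du\Big)
$$
is universal, although it contains no bracket channel. Both statements follow from Theorem 4.2, which classifies the universal extensions made of linear combinations of brackets and moving averages with analytic kernels.

In Section 5 we allow any $p>2$. For $p\ge3$, Young integration no longer provides the integrals between $X$ and its bracket. Nevertheless, time and one further channel always suffice, and time alone does not. Theorem 5.1 also determines what the added channels must depend on. Among channels of complementary Young regularity, a universal extension can be computed from the first $m$ signature levels if and only if $p\le2(m+1)$.

In Section 6 we consider the $\gamma$-signatures of [CKP26], for $p\in(2,3)$. The values $\gamma=0,\frac12,1$ correspond to Itô, Stratonovich and backward Itô integration. The shuffle identity singles out $\gamma=\frac12$, but for universality the exceptional value is $\gamma=0$. On relatively compact families with uniformly convergent quadratic variation, time alone suffices for every other $\gamma$; see Theorem 6.2.

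Our positive results are density statements, and we make no claim about approximation rates. Their proofs use the extreme point argument of de Branges [dB59], in the spirit of Bishop's theorem [Bis61], to pass to subsets on which the signature has only constant multipliers. The main observation, Lemma 2.5, is that many regular functionals of the path must be constant on such a subset. We apply it repeatedly to the derivatives of one channel, as in Kalman's observability criterion [Kal60]. Lagged copies of a path are known to reveal its quadratic variation at the cost of doubling the dimension [FHL16], and exponential weights have been used in signatures to model memory [BWM+26].

For the lower bounds, it is classical that iterated Itô integrals of a martingale need not span $L^2$; see [DTE16] for the role of covariations in this problem. Here we need an obstruction that lives on a compact set and persists in the presence of the retained channels. We construct it with a smooth cut-off on Wiener space, a device from Malliavin calculus [AM88].

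**Organization of the paper:** Section 2 introduces extended signatures and gives criteria for universality. Section 3 constructs the example behind all lower bounds. Section 4 treats brackets and moving averages, Section 5 arbitrary roughness, and Section 6 the $\gamma$-signatures. Appendix A contains the construction of the cut-off.

## 2. The signature of extended rough paths

We first fix the rough path setting, for which we refer to [LCL07, FV10, FH20], and then develop the tools for the positive results.

### 2.1. Notation and rough path preliminaries

Fix $T>0$, $d\ge1$ and $p>2$. Let $\mathcal D^n$ be the partition of $[0,T]$ into $2^n$ equal intervals. The points of these partitions are called *dyadic*. For a path $U$ we write $U_{s,t}=U_t-U_s$.

The coefficient of a word $w$ in a tensor series $\mathbf a$ is $\langle w,\mathbf a\rangle$, and a *linear functional* is a finite linear combination of words. Products in the tensor algebra are written by juxtaposition. Estimates for tensor series are understood after truncation at an arbitrary fixed level. Their constants may depend on that level and are uniform over compact sets of rough paths.

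Let $\mathcal C^p=\mathcal C^p(\mathbb R^d)$ be the space of continuous functionals
$$
\mathbf X_{s,t}=(1,\mathbb X^{(1)}_{s,t},\dots,\mathbb X^{(\lfloor p\rfloor)}_{s,t}),\qquad 0\le s\le t\le T,
$$
which are multiplicative, that is, satisfy Chen's relation, and whose $k$-th level has finite $p/k$-variation. No geometricity is assumed. The metric is $\max_{k\le\lfloor p\rfloor}\|\mathbb X^{(k)}-\mathbb Y^{(k)}\|_{p/k}$, and we set $X_t=\mathbb X^{(1)}_{0,t}$.

Suppose that $|\mathbb X^{(k)}_{s,t}|\lesssim c(s,t)^{k/p}$ for a control $c$ and all $k\le\lfloor p\rfloor$. Then $\mathbf X$ has a unique multiplicative extension $\mathbb X$ satisfying such a bound at every level. It depends continuously on $\mathbf X$, uniformly in $(s,t)$; see [LCL07, Theorems 3.7 and 3.10].

The *bracket* is the path of symmetric matrices with $[\mathbf X]_0=0$ and
$$
[\mathbf X]_{s,t}=X_{s,t}\otimes X_{s,t}-\mathbb X^{(2)}_{s,t}-(\mathbb X^{(2)}_{s,t})^\top. \tag{2.1}
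$$
For $p<3$, it depends continuously on $\mathbf X$ in $p/2$-variation [CKP26, Proposition D.4].

We shall use the following estimate. Let $M$ be a multiplicative functional in a normed algebra with $|M_{s,t}|\le C$. For a partition $\pi$ of $[s,t]$ and arbitrary elements $\Xi_{u,v}$, the time-ordered product satisfies
$$
\Big|\prod_{[u,v]\in\pi}\Xi_{u,v}-M_{s,t}\Big|\le C\Big(\exp\Big(C\sum_{[u,v]\in\pi}|\Xi_{u,v}-M_{u,v}|\Big)-1\Big). \tag{2.2}
$$
To see this, write $\Xi=M+(\Xi-M)$, expand the product and merge consecutive factors $M$.

### 2.2. Extensions and their signatures

Let $r\ge1$ satisfy $\theta:=1/p+1/r>1$, so that $r<2$. Let $z\colon[0,T]\to\mathbb R^{1+l}$ be a continuous path of finite $r$-variation with $z_0=0$. We use the letters $1,\dots,d$ for $X$ and the letters $0,d+1,\dots,d+l$ for $z$.

In the tensor algebra over all these letters, define
$$
\Gamma_t=\int_0^t\mathbb X_{0,u}\,\mathrm dz_u\,\mathbb X_{0,u}^{-1},\qquad R_t=1+\int_0^tR_u\,\mathrm d\Gamma_u,\qquad \mathbb S_{0,t}=R_t\,\mathbb X_{0,t}.
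$$
The integrals are Young integrals, and each level of $R$ is a finite sum of iterated integrals of $\Gamma$. We call $\mathbb S_{s,t}=\mathbb S_{s,t}(z,\mathbf X):=\mathbb S_{0,s}^{-1}\mathbb S_{0,t}$ the *signature of $\mathbf X$ extended by $z$*. This is the usual Young pairing, written without reference to geometricity.

The functional $\mathbb S$ is multiplicative, its first level is the increment of $(z,X)$, and it agrees with $\mathbb X$ on words in the letters $1,\dots,d$. By interpolation and the continuity of Young integration, it depends continuously on $(z,\mathbf X)$.

From now on we use the control
$$
c(s,t)=\sum_{k\le\lfloor p\rfloor}\|\mathbb X^{(k)}\|_{p/k,[s,t]}^{p/k}+\|z\|^r_{r,[s,t]}.
$$
Young's estimate gives $R_s^{-1}R_t=1+\mathbb X_{0,s}z_{s,t}\mathbb X_{0,s}^{-1}+O(c(s,t)^\theta)$, and hence
$$
\mathbb S_{s,t}=\mathbb X_{s,t}+z_{s,t}+O(c(s,t)^\theta). \tag{2.3}
$$
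For $p<3$, (2.2) and (2.3) imply
$$
\mathbb S_{0,T}=\lim_{n\to\infty}\prod_{[u,v]\in\mathcal D^n}\big(1+z_{u,v}+X_{u,v}+\mathbb X^{(2)}_{u,v}\big). \tag{2.4}
$$
By (2.2), the same formula holds for Lyons' extension of the lift of $(z,X)$ with Young cross integrals. Our definition therefore agrees with that of [CKP26].

**Definition 2.1.** An *admissible extension* with $l\ge0$ additional channels is a continuous map
$$
Z\colon\mathcal C^p\to C^{r\text{-var}}([0,T];\mathbb R^{1+l}),\qquad r\ge1,\quad 1/p+1/r>1,
$$
such that $Z_0=0$ and $Z^0_t=t$. It is *universal on* a compact set $K\subset\mathcal C^p$ if the functions $\mathbf X\mapsto\langle w,\mathbb S_{0,T}(Z(\mathbf X),\mathbf X)\rangle$ span a dense subspace of $C(K)$. It is *universal* if this holds for every compact $K$.

For the rest of this section, fix an admissible extension $Z$. For a compact set $K$, let
$$
\mathcal V_{s,t}=\mathcal V_{s,t}(K):=\overline{\operatorname{span}}\{\langle w,\mathbb S_{s,t}\rangle: w\text{ a word}\}\subset C(K).
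$$
This space contains the constants.

A sequence in $C(K)$ converges *boundedly* if it is uniformly bounded and converges pointwise. By Hahn–Banach and dominated convergence, a closed subspace of $C(K)$ contains every continuous function that is such a limit of its elements. For $\eta>1$, the sums $\sum_{[u,v]\in\mathcal D^n}c(u,v)^\eta$ tend to zero boundedly.

The next lemma adapts the moment argument used for point separation in [CPS25, CKP26].

**Lemma 2.2.** *For $s\le u\le t$ we have $\mathcal V_{s,u}\cdot\mathcal V_{u,t}\subset\mathcal V_{s,t}$. In particular, $\mathcal V_{u,v}\subset\mathcal V_{s,t}$ whenever $[u,v]\subset[s,t]$.*

*Proof.* Let $a,b$ be words and $\pi$ a partition of $[s,t]$. We apply Chen's relation to the word $a0b$ and sort the terms by the interval containing the displayed letter $0$. This gives
$$
\langle a0b,\mathbb S_{s,t}\rangle=\sum_{[u,v]\in\pi}\ \sum_{a=a'a'',\,b=b'b''}\langle a',\mathbb S_{s,u}\rangle\langle a''0b',\mathbb S_{u,v}\rangle\langle b'',\mathbb S_{v,t}\rangle .
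$$
The middle factor equals $v-u$ if $a''$ and $b'$ are empty. Otherwise it is $O(c(u,v)^\theta)$ by (2.3). Letting the mesh tend to zero, we obtain
$$
\langle a0b,\mathbb S_{s,t}\rangle=\int_s^t\langle a,\mathbb S_{s,u}\rangle\langle b,\mathbb S_{u,t}\rangle\,\mathrm du. \tag{2.5}
$$
Summing over all splittings $w=ab$ yields $(t-s)\langle w,\mathbb S_{s,t}\rangle=\sum_{w=ab}\langle a0b,\mathbb S_{s,t}\rangle$. Thus, for every word $a$ and $j\ge0$, there is a linear functional $a_j$ with $(u-s)^j\langle a,\mathbb S_{s,u}\rangle=\langle a_j,\mathbb S_{s,u}\rangle$ for all $u\ge s$.

Let $\mu$ be a finite signed measure annihilating $\mathcal V_{s,t}$. The function
$$
g(u)=\int_K\langle a,\mathbb S_{s,u}\rangle\langle b,\mathbb S_{u,t}\rangle\,\mathrm d\mu
$$
is continuous. By (2.5) and Fubini's theorem, $\int_s^t(u-s)^jg(u)\,\mathrm du=0$ for all $j$. Hence $g=0$ if $s<t$, and Hahn–Banach gives the claim. The case $s=t$ is trivial. $\square$

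### 2.3. Reduction to rigid sets

**Definition 2.3.** A quantity depending on $\mathbf X$ is *frozen* on $K$ if it takes the same value for all $\mathbf X\in K$. A nonempty compact set $K$ is *rigid* if every $g\in C(K)$ with $g\,\mathcal V_{0,T}(K)\subset\mathcal V_{0,T}(K)$ is frozen.

The following lemma is de Branges' argument [dB59].

**Lemma 2.4.** *If $Z$ is universal on every rigid subset of a compact set $K$, then it is universal on $K$.*

*Proof.* Suppose that $Z$ is not universal on $K$. By Krein–Milman, the unit ball of the annihilator of $\mathcal V_{0,T}(K)$ has an extreme point $\mu$, necessarily of norm one. Then $Z$ is not universal on $K_0=\operatorname{supp}\mu$, so it suffices to show that $K_0$ is rigid.

Let $g\in C(K_0)$ multiply $\mathcal V_{0,T}(K_0)$ into itself. After an affine change we may assume $0<g<1$. The measures $g\mu$ and $(1-g)\mu$ lie in the annihilator, and their norms add up to one. Extremality gives $g\mu=\|g\mu\|\mu$. Thus $g$ is constant on $K_0$. $\square$

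**Lemma 2.5.** *Let $K$ be rigid, and let $\rho\ge1$ satisfy $1/p+1/\rho>1$. Let $U_t\in C(K)$ be given for dyadic $t$, with $U_0=0$. Suppose that*

1. *$U_{s,t}\in\mathcal V_{s,t}$ for all dyadic $s<t$;*
2. *$\sum_{[u,v]\in\mathcal D^n}|U_{u,v}|^\rho$ is bounded uniformly in $n$ and on $K$.*

*Then every $U_t$ is frozen on $K$.*

*Proof.* Increasing $\rho$ slightly, we may assume that its conjugate exponent $\rho'$ lies in $(p,\infty)$. For dyadic $t$ and large $n$, Chen's relation gives
$$
U_t\,\mathbb S_{0,T}=\sum U_{u,v}\,\mathbb S_{0,u}\mathbb S_{v,T}+\sum U_{u,v}\,\mathbb S_{0,u}(\mathbb S_{u,v}-1)\mathbb S_{v,T},
$$
where both sums run over $[u,v]\in\mathcal D^n$ with $v\le t$. The coordinates of the first sum belong to $\mathcal V_{0,T}$ by Lemma 2.2. By Hölder's inequality, the second sum is bounded by a constant times
$$
\Big(\sum|U_{u,v}|^\rho\Big)^{1/\rho}\Big(\sum c(u,v)^{\rho'/p}\Big)^{1/\rho'},
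$$
which tends to zero boundedly. Hence $U_t\mathcal V_{0,T}\subset\mathcal V_{0,T}$, and rigidity applies. $\square$

We apply this lemma componentwise. If $t\mapsto U_t$ is continuous, the conclusion extends to all times. In particular, **$Z$ is frozen on every rigid set**.

### 2.4. Criteria for universality

Write $\boxtimes$ for the tensor product of two copies of the truncated tensor algebra, with multiplication $(\mathbf a\boxtimes\mathbf b)(\mathbf a'\boxtimes\mathbf b')=\mathbf a\mathbf a'\boxtimes\mathbf b\mathbf b'$. Then $\mathbb S\boxtimes\mathbb S$ is multiplicative, and its coordinates are the products of two coordinates of $\mathbb S$.

**Lemma 2.6.** *Let $K$ be compact. Suppose that, at each truncation level, there are $\Xi_{u,v}$ with coordinates in $\mathcal V_{u,v}$ such that*
$$
\sum_{[u,v]\in\mathcal D^n}|\mathbb S_{u,v}\boxtimes\mathbb S_{u,v}-\Xi_{u,v}|\longrightarrow0
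$$
*boundedly along a subsequence. Then $Z$ is universal on $K$.*

*Proof.* The coordinates of $\prod_{[u,v]\in\mathcal D^n}\Xi_{u,v}$ lie in $\mathcal V_{0,T}$ by Lemma 2.2. By (2.2), they converge boundedly along the subsequence to those of $\mathbb S_{0,T}\boxtimes\mathbb S_{0,T}$. Hence $\mathcal V_{0,T}$ is an algebra. By Lemma 2.2, it contains the constants and all coordinates of $\mathbf X_{s,t}$, so it separates points. The Stone–Weierstrass theorem completes the proof. $\square$

**Proposition 2.7.** *The extension $Z$ is universal on a nonempty compact set $K$ in each of the following cases:*

*(i) $p<3$, and $[\mathbf X]$ is frozen on $K$;*

*(ii) $K$ is rigid, and $\mathbb X^{(1)},\dots,\mathbb X^{(m)}$ are frozen on $K$ for some $m$ with $p\le2(m+1)$.*

*Proof.* (i): Take
$$
\Xi_{u,v}=\mathbb S_{u,v}\boxtimes1+1\boxtimes\mathbb S_{u,v}-1\boxtimes1+X_{u,v}\boxtimes X_{u,v}.
$$
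Its coordinates lie in $\mathcal V_{u,v}$ by (2.1), because the bracket is frozen. The error equals $(\mathbb S_{u,v}-1)^{\boxtimes2}-X_{u,v}^{\boxtimes2}$. By (2.3), this is $O(c(u,v)^{3/p}+c(u,v)^\theta)$, so Lemma 2.6 applies.

(ii): Fix $\mathbf X'\in K$, and mark the corresponding objects by a prime. The coordinates of
$$
\Xi_{u,v}=\mathbb S_{u,v}\boxtimes\mathbb S'_{u,v}+\mathbb S'_{u,v}\boxtimes\mathbb S_{u,v}-\mathbb S'_{u,v}\boxtimes\mathbb S'_{u,v}
$$
lie in $\mathcal V_{u,v}$, and the error is $(\mathbb S_{u,v}-\mathbb S'_{u,v})^{\boxtimes2}$. Put $D_{u,v}(\mathbf X)=\mathbb X^{(m+1)}_{u,v}-\mathbb X'^{(m+1)}_{u,v}$ and $\bar c=c+c'$. By (2.3),
$$
\mathbb S_{u,v}-\mathbb S'_{u,v}=D_{u,v}+O\big(\bar c(u,v)^{(m+2)/p}+\bar c(u,v)^{1/r}\big).
$$
Both exponents exceed $1/2$. It therefore suffices to show that
$$
\sum_{[u,v]\in\mathcal D^n}|D_{u,v}|^2\longrightarrow0\quad\text{boundedly along a subsequence.} \tag{2.6}
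$$
If $p<2(m+1)$, this follows from $|D_{u,v}|\lesssim\bar c(u,v)^{(m+1)/p}$.

Let $p=2(m+1)$. For dyadic $t$ and $\mathbf X,\mathbf Y\in K$, set
$$
H^n_t(\mathbf X,\mathbf Y)=\sum_{[u,v]\in\mathcal D^n,\ v\le t}D_{u,v}(\mathbf X)\cdot D_{u,v}(\mathbf Y),
$$
with the Euclidean inner product. The metric of $\mathcal C^p$ dominates the $2$-variation distance at level $m+1$. By Cauchy–Schwarz, the functions $H^n_t$ are therefore uniformly bounded and uniformly Lipschitz on $K\times K$. By Arzelà–Ascoli and a diagonal argument, there is a subsequence along which they converge uniformly, for every dyadic $t$, to a limit $H_t$.

Fix $\mathbf Y\in K$ and let $U_t=H_t(\cdot,\mathbf Y)$. Lemma 2.2 gives $U_{s,t}\in\mathcal V_{s,t}$. Cauchy–Schwarz gives $\sum_{[u,v]\in\mathcal D^n}|U_{u,v}|\le(\operatorname{diam}K)^2$ for all $n$. Thus $U_T$ is frozen by Lemma 2.5, and
$$
H_T(\mathbf Y,\mathbf Y)=H_T(\mathbf X',\mathbf Y)=0.
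$$
Since $\mathbf Y$ was arbitrary, this proves (2.6). $\square$

## 3. A lower bound for Itô signatures

In this section $p\in(2,3)$. Let $N\subset\mathbb R^d$ be a subspace of dimension $d'\ge1$ with orthogonal projection $P_N$. Write $\operatorname{Sym}(N)$ for the symmetric matrices with range in $N$. Fix a nonzero $B\in\operatorname{Sym}(N)$ of operator norm at most $1/2$.

Let $W$ be a standard Brownian motion in $N$, and let $\alpha$ be independent of $W$ and uniform on $[-1,1]$. We consider the martingale
$$
X=(P_N+\alpha B)^{1/2}W, \tag{3.1}
$$
whose Itô lift $\mathbf X$ has bracket $[\mathbf X]_t=t(P_N+\alpha B)$.

A change of basis does not affect the span of the signature coordinates. We may therefore assume that $N$ is spanned by the first $d'$ basis vectors and that $B$ is diagonal with entries $b_i$. Then $X^i=\sigma_i(\alpha)W^i$ for $i\le d'$, where $\sigma_i(a)=\sqrt{1+ab_i}$.

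For $\nu\in\mathbb N_0^{d'}$, let $\mathcal H_\nu$ be the closed span in $L^2$ of the products $F_1\cdots F_{d'}$, where $F_i$ belongs to the $\nu_i$-th homogeneous Wiener chaos of $W^i$. We use the following standard fact [Jan97, Chapters 5 and 6]: on a finite sum of Wiener chaoses, convergence in probability and convergence in any $L^q$, $1\le q<\infty$, are equivalent.

For a sequence of partitions $(\pi^n)$, write
$$
Q^n_t(X)=\sum_{[u,v]\in\pi^n}X_{u\wedge t,v\wedge t}\otimes X_{u\wedge t,v\wedge t}. \tag{3.2}
$$
The next lemma is proved in Appendix A. Its last part is needed only in Section 6.

**Lemma 3.1.** *Let $\mathbf W$ be the Itô lift of $W$. There are an event $A$ and square-integrable random variables $\chi,\chi_1,\dots,\chi_{d'}$, all determined by $W$, with the following properties.*

*(i) The variables vanish outside $A$, $\mathbb E[\chi]>0$, and*
$$
\mathbb E[\chi_iF]=\nu_i\,\mathbb E[\chi F]\qquad\text{for all }i,\ \nu\text{ and }F\in\mathcal H_\nu .
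$$

*(ii) The set $\{\mathbf W(\omega):\omega\in A\}$ is relatively compact in $\mathcal C^p$.*

*(iii) On $A$, the path $W$ has Property (RIE) of [CKP26, Section 3.1] along $\pi^n=\mathcal D^n$, with lift $\mathbf W$. Moreover, $Q^n_t(W)\to tP_N$ uniformly on $A\times[0,T]$.*

**Theorem 3.2.** *Let $p\in(2,3)$, let $X$ be given by (3.1), and let $A$ be as in Lemma 3.1. On $A$, the Itô lift $\mathbf X$ takes values in a compact set $K\subset\mathcal C^p$. There is $\delta>0$ such that*
$$
\mathbb E\Big[\big|\operatorname{tr}(B[\mathbf X]_T)-\langle\ell,\mathbb S_{0,T}(z,\mathbf X)\rangle\big|^2\,\mathbf 1_A\Big]\ge\delta
$$
*for every deterministic path $z$ as in Section 2.2, of any dimension, and every linear functional $\ell$. In particular, an admissible extension $Z$ for which $Z(\mathbf X)$ is almost surely deterministic is not universal on $K$.*

*Proof.* The rough path $\mathbf X$ is a continuous function of $(\alpha,\mathbf W)$. The first claim thus follows from Lemma 3.1(ii).

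Let $w$ be a word. If it contains one of the letters $d'+1,\dots,d$, its coordinate vanishes. Otherwise, let $\nu_i$ be the number of occurrences of the letter $i\in\{1,\dots,d'\}$ in $w$. By (2.4),
$$
\langle w,\mathbb S_{0,T}(z,\mathbf X)\rangle=g_w(\alpha)F_w,
$$
where
$$
g_w=\prod_{i=1}^{d'}\sigma_i^{\nu_i},\qquad F_w=\langle w,\mathbb S_{0,T}(z,\mathbf W)\rangle .
$$

Again by (2.4), $F_w$ is an almost sure limit of deterministic linear combinations of products of variables $W^i_{u,v}$ and $\int_u^vW^i_{u,s}\,\mathrm dW^j_s$, taken over distinct intervals of $\mathcal D^n$. Each such product is a multiple Itô integral with exactly $\nu_i$ integrations against $W^i$. Hence $F_w\in\mathcal H_\nu$.

Choose $\varphi\in C_c^\infty((-1,1))$ with $\int\varphi=1$, and define
$$
h=\varphi'(\alpha)\chi+\varphi(\alpha)\sum_{i=1}^{d'}\frac{\sigma_i'(\alpha)}{\sigma_i(\alpha)}\chi_i .
$$
This variable is square-integrable, vanishes outside $A$, and does not depend on $z$. Since $g_w'=g_w\sum_i\nu_i\sigma_i'/\sigma_i$, independence and Lemma 3.1(i) give
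$$
\mathbb E[h\,g_w(\alpha)F_w]=\frac12\,\mathbb E[\chi F_w]\int_{-1}^1(\varphi g_w)'(a)\,\mathrm da=0.
$$
Thus $h$ is orthogonal to all signature coordinates, including the constant one.

Taking $F=1$ in Lemma 3.1(i) shows that $\mathbb E[\chi_i]=0$. Therefore $\mathbb E[h\alpha]=-\frac12\mathbb E[\chi]$. As $\operatorname{tr}(B[\mathbf X]_T)=T\operatorname{tr}B+\alpha T\operatorname{tr}(B^2)$, we obtain
$$
\mathbb E\Big[h\big(\operatorname{tr}(B[\mathbf X]_T)-\langle\ell,\mathbb S_{0,T}\rangle\big)\Big]=-\frac T2\operatorname{tr}(B^2)\,\mathbb E[\chi]\ne0.
$$
The Cauchy–Schwarz inequality now yields a lower bound independent of $z$ and $\ell$. $\square$

**Remark 3.3.** Without the indicator $\mathbf 1_A$, the bound would follow from the fact that $\mathbb E[\mathbb S_{0,T}\mid\alpha]$ does not depend on $\alpha$. This alone says nothing about compact sets. Stopping $X$ to obtain compactness would in general make the retained bracket channels random. The cut-off leaves them deterministic.

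## 4. Extensions by brackets and moving averages

Let $\kappa\colon[0,T]\to\mathbb R^{l_1\times d}$ be real analytic, and set
$$
(\kappa*X)_t=\int_0^t\kappa(t-u)X_u\,\mathrm du,\qquad N_\kappa=\{x\in\mathbb R^d:\kappa(t)x=0\text{ for all }t\}.
$$
The map $X\mapsto\kappa*X$ is bounded from the supremum norm to the Lipschitz norm, so it provides admissible channels. The subspace $N_\kappa$ consists of the directions that the moving average does not see.

**Lemma 4.1.** *Let $p>2$, and let $Z$ be an admissible extension whose channels include $\kappa*X$. Then $(I-P_{N_\kappa})X$ is frozen on every rigid set.*

*Proof.* Put $y_j=\kappa^{(j)}*X$, so that
$$
\dot y_j=\kappa^{(j)}(0)X+y_{j+1}. \tag{4.1}
$$
The path $y_0$ is frozen, since it is part of $Z$.

Suppose that $y_j$ is frozen. Then so is $\dot y_j$. By (4.1), the increment of $y_{j+1}$ over $[s,t]$ is a constant minus $\kappa^{(j)}(0)X_{s,t}$, so its components belong to $\mathcal V_{s,t}$. Moreover, $y_{j+1}$ is Lipschitz in time, uniformly on compact sets. By Lemma 2.5 it is frozen, and by (4.1) so is $\kappa^{(j)}(0)X$.

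By induction, $\kappa^{(j)}(0)X$ is frozen for every $j$. Analyticity gives $\bigcap_j\ker\kappa^{(j)}(0)=N_\kappa$, which proves the claim. $\square$

**Theorem 4.2.** *Let $p\in(2,3)$, let $\kappa$ be real analytic, and let $L\colon\operatorname{Sym}(\mathbb R^d)\to\mathbb R^{l_2}$ be linear. The extension*
$$
Z_t=\big(t,\ (\kappa*X)_t,\ L[\mathbf X]_t\big)
$$
*is universal if and only if $L$ is injective on $\operatorname{Sym}(N_\kappa)$.*

*Proof.* The extension is admissible with $r=p/2$. Write $N=N_\kappa$ and $P^\perp=I-P_N$.

Suppose that $L$ is injective on $\operatorname{Sym}(N)$, and let $K$ be rigid. Then $L[\mathbf X]$ is frozen, and so is $P^\perp X$ by Lemma 4.1. Hence the entries of
$$
P^\perp[\mathbf X]_{s,t}=(P^\perp X_{s,t})\otimes X_{s,t}-P^\perp\big(\mathbb X^{(2)}_{s,t}+(\mathbb X^{(2)}_{s,t})^\top\big)
$$
belong to $\mathcal V_{s,t}$. Lemma 2.5 with $\rho=p/2$ shows that $P^\perp[\mathbf X]$ is frozen.

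For $\mathbf X,\mathbf Y\in K$, the matrix $[\mathbf X]_t-[\mathbf Y]_t$ therefore lies in $\operatorname{Sym}(N)\cap\ker L=\{0\}$. So the whole bracket is frozen. Proposition 2.7(i) and Lemma 2.4 give universality.

Conversely, let $0\ne B\in\operatorname{Sym}(N)\cap\ker L$, scaled to have norm at most $1/2$. For the martingale (3.1), we have $\kappa*X=0$ and $L[\mathbf X]_t=tL(P_N)$. Thus $Z(\mathbf X)$ is deterministic, and Theorem 3.2 shows that $Z$ is not universal. $\square$

**Corollary 4.3.**

*(i) Let $p\in(2,3)$. If $L$ is linear and $(t,L[\mathbf X])$ is universal, then $L$ has rank $d(d+1)/2$.*

*(ii) Let $p\in(2,4]$, and let $\lambda_1,\dots,\lambda_d$ be distinct real numbers. Then the extension*
$$
Z_t=\Big(t,\ \sum_{i=1}^d\int_0^te^{-\lambda_i(t-u)}X^i_u\,\mathrm du\Big)
$$
*is universal.*

*Proof.* For (i), take $\kappa=0$ in Theorem 4.2. In (ii), the functions $e^{-\lambda_it}$ are linearly independent, so $N_\kappa=\{0\}$. By Lemma 4.1, $X$ is frozen on rigid sets. We conclude by Proposition 2.7(ii) with $m=1$ and Lemma 2.4. $\square$

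**Example 4.4.** Let $d\ge2$, $N=\mathbb R^d$ and $B=\frac12(e_1\otimes e_2+e_2\otimes e_1)$. Then (3.1) is a Brownian motion with unit variances and random correlation $\alpha/2$ between its first two components. Extend it by time and by all brackets except $[X^1,X^2]$. By Theorem 3.2, the payoff $[X^1,X^2]_T$ of a covariance swap stays a positive distance away from all linear functionals of the Itô signature. This holds in mean square on a compact set, uniformly in the truncation level.

## 5. Universal approximation with one additional channel

We now allow any $p>2$. An admissible extension *has order $m$* if $Z(\mathbf X)$ is determined by $\mathbb X^{(1)},\dots,\mathbb X^{(m)}$. For $m=0$, this means that $Z$ does not depend on $\mathbf X$. The dependence may be nonlinear and anticipative, and any finite number of channels is allowed.

Let $w_1,\dots,w_J$ be the nonempty words of length at most $m$ in the letters $1,\dots,d$, listed by nondecreasing length. Define the scalar path
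$$
Y^{[m]}_t=\sum_{j=1}^J\int_0^t\frac{(t-u)^{j-1}}{(j-1)!}\,\langle w_j,\mathbb X_{0,u}\rangle\,\mathrm du .
$$
It depends continuously on $\mathbf X$ in the Lipschitz norm, so $(t,Y^{[m]})$ is an admissible extension of order $m$. By (2.5), $Y^{[m]}_t$ is obtained by applying the fixed linear functional $\sum_jw_j0^j$ to the time-extended signature over $[0,t]$.

**Theorem 5.1.** *Let $d\ge1$, $p>2$ and $m\in\mathbb N_0$. The following are equivalent:*

*(i) $p\le2(m+1)$;*

*(ii) the extension $(t,Y^{[m]})$ is universal;*

*(iii) some admissible extension of order $m$ is universal.*

*Proof.* (i) $\Rightarrow$ (ii): Put $x_j(t)=\langle w_j,\mathbb X_{0,t}\rangle$. Define $y_{J+1}=0$ and
$$
y_j(t)=\int_0^t\big(x_j(u)+y_{j+1}(u)\big)\,\mathrm du,\qquad j=J,\dots,1,
$$
so that $y_1=Y^{[m]}$. Let $K$ be rigid. Then $y_1$ is frozen on $K$.

Suppose that $y_j$ and $x_1,\dots,x_{j-1}$ are frozen for some $j\le J$. Chen's relation gives
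$$
x_j(t)-x_j(s)=\sum_{w_j=ab,\ b\ne\emptyset}\langle a,\mathbb X_{0,s}\rangle\langle b,\mathbb X_{s,t}\rangle .
$$
Each $a$ in this sum is shorter than $w_j$, so the first factors are frozen. Hence $x_j(t)-x_j(s)\in\mathcal V_{s,t}$.

Since $\dot y_j=x_j+y_{j+1}$ is frozen, also $y_{j+1}(t)-y_{j+1}(s)\in\mathcal V_{s,t}$. The path $y_{j+1}$ is Lipschitz, uniformly on $K$, so it is frozen by Lemma 2.5. Then $x_j=\dot y_j-y_{j+1}$ is frozen as well.

By induction and Chen's relation, the first $m$ levels are frozen on $K$. Proposition 2.7(ii) and Lemma 2.4 give (ii).

(ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (i): Suppose that $p>2(m+1)$, and let $Z$ be admissible of order $m$. We place the one-dimensional example of Section 3 at level $m+1$.

Choose $p_0$ with $2<p_0<\min\{3,p/(m+1)\}$. Let $K_0\subset\mathcal C^{p_0}(\mathbb R)$ be the compact set from Theorem 3.2 with $N=\mathbb R$ and $B=1/2$. Let $\Theta\colon T((\mathbb R))\to T((\mathbb R^d))$ be the algebra homomorphism that sends the generator to $e_1^{\otimes(m+1)}$.

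For $\mathbf X\in K_0$, the functional $\Theta\mathbb X$ is multiplicative. Its only nonzero levels are the multiples of $m+1$, and
$$
|(\Theta\mathbb X)^{(k(m+1))}_{s,t}|=|\mathbb X^{(k)}_{s,t}|\lesssim c(s,t)^{k/p_0}\lesssim c(s,t)^{k(m+1)/p},
$$
where $c$ is the control of $\mathbf X$ in $\mathcal C^{p_0}$. Thus $\Theta\mathbb X$ is Lyons' extension of a rough path $\iota(\mathbf X)\in\mathcal C^p(\mathbb R^d)$.

The map $\iota$ is injective. It is also continuous on $K_0$, by interpolation: $\mathbb X^{(k)}$ depends continuously on $\mathbf X$ in the supremum norm, the sums $\sum|\mathbb X^{(k)}_{u,v}|^{p_0/k}$ over partitions are uniformly bounded, and $p/(k(m+1))>p_0/k$. Hence $\iota$ is a homeomorphism onto a compact set.

The levels $1,\dots,m$ vanish on $\iota(K_0)$, so $Z$ equals a fixed path $z$ there. This path has finite $r$-variation with $1/p_0+1/r>1$. Extend $\Theta$ by the identity on the letters of $z$. The construction in Section 2.2 then gives
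$$
\mathbb S_{0,T}(z,\iota(\mathbf X))=\Theta\,\mathbb S_{0,T}(z,\mathbf X).
$$
Every linear functional of the left-hand side is therefore a linear functional of $\mathbb S_{0,T}(z,\mathbf X)$. By Theorem 3.2, these are not dense in $C(K_0)$. Thus $Z$ is not universal on $\iota(K_0)$. $\square$

**Corollary 5.2.** *For every $d\ge1$ and $p>2$, the least number of additional channels in a universal admissible extension is one, and the least order is $\lceil p/2\rceil-1$. Both minima are attained by the same extension, for which the extended path has dimension $d+2$.*

*Proof.* The extension by time alone has order $0$, so it is not universal by Theorem 5.1. The remaining claims follow from the same theorem, since $m=\lceil p/2\rceil-1$ is the least integer with $p\le2(m+1)$. $\square$

**Remark 5.3.** Theorem 5.1 with $m=1$ shows that the range $p\le4$ in Corollary 4.3(ii) is optimal. For $p>4$, no admissible extension computed from the path $X$ alone is universal.

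## 6. Application to $\gamma$-signatures

Let $p\in(2,3)$ and $\gamma\in[0,1]$, and let $\pi=(\pi^n)$ be a sequence of partitions with vanishing mesh. Under Property $\gamma$-(RIE) of [CKP26, Section 3.1], a path $X$ with $X_0=0$ has a lift $\mathbf X^{\gamma,\pi}\in\mathcal C^p$ whose second level over $[0,t]$ is
$$
\lim_{n\to\infty}\sum_{[u,v]\in\pi^n}(X_u+\gamma X_{u,v})\otimes X_{u\wedge t,v\wedge t}.
$$
For $\gamma=0$, this property is Property (RIE). Whenever the sums (3.2) converge, the bracket of the lift is
$$
[\mathbf X^{\gamma,\pi}]_t=(1-2\gamma)\lim_{n\to\infty}Q^n_t(X); \tag{6.1}
$$
see [CKP26, Proposition 3.1 and Lemma 3.2]. The mixed Riemann sums of time and $X$ converge to Young integrals. Hence the $\gamma$-signature of $(t,X)$ is the signature of $\mathbf X^{\gamma,\pi}$ extended by time.

**Definition 6.1.** A *uniform $(\gamma,\pi)$-family* is a relatively compact set $\mathcal K\subset\mathcal C^p$ of lifts $\mathbf X^{\gamma,\pi}$ of paths with Property $\gamma$-(RIE), such that $Q^n_t$ converges uniformly on $\mathcal K$ for every $t$.

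The uniform convergence is not assumed in [CKP26, Corollary 3.10], where all brackets are added. For a random path whose sums $Q^n_t$ converge almost surely uniformly in $t$, it holds outside an event of arbitrarily small probability, by Egorov's theorem.

**Theorem 6.2.** *Let $p\in(2,3)$.*

*(i) Let $\gamma\in(0,1]$, and let $\pi$ have vanishing mesh. The extension by time alone is universal on the closure of every uniform $(\gamma,\pi)$-family.*

*(ii) For the dyadic partitions, there is a uniform $(0,\pi)$-family on which $[\mathbf X]^{11}_T$ is not a uniform limit of linear functionals of the time-extended signature.*

*Proof.* (i): Let $K$ be the closure of the family. The continuous functions $Q^n_t$ converge uniformly on $K$ to a limit $Q_t$. By (6.1) and continuity, $[\mathbf X]=(1-2\gamma)Q$ on $K$.

For $s<t$, let $\pi^n_{s,t}$ be the partition of $[s,t]$ induced by $\pi^n$. The sum $\sum_{[u,v]\in\pi^n_{s,t}}X_{u,v}\otimes X_{u,v}$ differs from $Q^n_t-Q^n_s$ only by cross terms from the interval containing $s$. These tend to zero boundedly. By (2.1),
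$$
\sum_{[u,v]\in\pi^n_{s,t}}\big(\mathbb X^{(2)}_{u,v}+(\mathbb X^{(2)}_{u,v})^\top\big)\longrightarrow Q_{s,t}-[\mathbf X]_{s,t}=2\gamma\,Q_{s,t}
$$
boundedly on $K$.

Let $K_0\subset K$ be rigid. Since $\gamma\ne0$, Lemma 2.2 shows that the entries of $Q_{s,t}$ belong to $\mathcal V_{s,t}(K_0)$. The increments of $Q$ are positive semidefinite, so the total variation of $Q$ is at most $\sup_K\operatorname{tr}Q_T<\infty$. By Lemma 2.5, $Q$ is frozen on $K_0$ at dyadic times. The continuous path $[\mathbf X]=(1-2\gamma)Q$ is therefore frozen on $K_0$. Proposition 2.7(i) and Lemma 2.4 give the claim.

(ii): Apply Theorem 3.2 with $N=\mathbb R^d$, $B=\frac12e_1\otimes e_1$ and $z_t=t$. Property (RIE) is preserved by linear maps. By Lemma 3.1(ii) and (iii), the set $\{\mathbf X(\omega):\omega\in A\}$ is therefore a uniform $(0,\pi)$-family. On this set, the uniform distance from $\frac12[\mathbf X]^{11}_T$ to any linear functional of the signature is at least $\sqrt\delta$. $\square$

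## Appendix A. Proof of Lemma 3.1

Choose $\beta\in(1/p,1/2)$ and an integer $q\ge2$ with $4q(\frac12-\beta)>1$. With $Q^n$ taken along $\mathcal D^n$, set
$$
G=\sum_{n\ge0}\ \sum_{[u,v]\in\mathcal D^n}\Big(2^{4q\beta n}\big(|W_{u,v}|^{4q}+|\mathbb W^{(2)}_{u,v}|^{2q}\big)+2^{n/2}\,|Q^n_v(W)-vP_N|^4\Big).
$$
For $v\in\mathcal D^n$, the matrix $Q^n_v(W)-vP_N$ is a sum of at most $2^n$ independent centred terms whose $L^4$-norms are $O(2^{-n})$. Its fourth moment is thus $O(2^{-2n})$. By Brownian scaling, the $n$-th summand of $G$ has expectation
$$
O\big(2^{n(1-4q(1/2-\beta))}+2^{-n/2}\big).
$$
The series converges almost surely and in $L^1$. All its terms lie in the sum of the chaoses of order at most $4q$, and hence so does $G$.

Almost surely, $W$ has Property (RIE) along the dyadic partitions, and the associated lift is the Itô lift; see [AKLP23, Section 3]. Let $\Omega_0$ be this event of full measure. Choose $\Lambda$ with $\mathbb P(G<\Lambda)>0$, and put $A=\{G\le\Lambda\}\cap\Omega_0$.

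*Proof of (ii) and (iii).* On $A$, we have $|W_{u,v}|\lesssim2^{-\beta n}$ and $|\mathbb W^{(2)}_{u,v}|\lesssim2^{-2\beta n}$ for $[u,v]\in\mathcal D^n$, with deterministic constants. Dyadic chaining, as in the proof of [FH20, Theorem 3.1], gives
$$
|W_{s,t}|\lesssim|t-s|^\beta,\qquad|\mathbb W^{(2)}_{s,t}|\lesssim|t-s|^{2\beta}
$$
for all $s\le t$. Since $\beta>1/p$, Arzelà–Ascoli and interpolation yield (ii).

On $A$ we also have $|Q^n_v(W)-vP_N|\le\Lambda^{1/4}2^{-n/8}$ at all points $v$ of $\mathcal D^n$. The Hölder bound controls the intermediate times, and (iii) follows.

*Proof of (i).* Let $\mathcal N_i$ be the self-adjoint operator that acts on $\mathcal H_\nu$ as multiplication by $\nu_i$. Take $\psi\in C_c^\infty(\mathbb R)$ that is positive on $[0,\Lambda)$ and zero on $[\Lambda,\infty)$. Define
$$
\chi=\psi(G),\qquad\chi_i=\psi'(G)\,\mathcal N_iG-\psi''(G)\Big(G\,\mathcal N_iG-\frac12\mathcal N_i(G^2)\Big),
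$$
and set these variables to zero outside $\Omega_0$. They are square-integrable, they vanish outside $A$, and $\mathbb E[\chi]>0$.

Let $(\xi_{ij})_{j\ge1}$ be the Gaussian coordinates of $W^i$ with respect to an orthonormal basis of $L^2([0,T])$. On smooth functions of finitely many coordinates with polynomially bounded derivatives,
$$
\mathcal N_i=\sum_j(\xi_{ij}\partial_{ij}-\partial_{ij}^2).
$$
Suppose first that $G$ is replaced by a polynomial in finitely many coordinates. Then
$$
G\,\mathcal N_iG-\tfrac12\mathcal N_i(G^2)=\sum_j(\partial_{ij}G)^2,
$$
and the chain rule gives $\chi_i=\mathcal N_i\chi$. By self-adjointness, $\mathbb E[\chi_iF]=\nu_i\mathbb E[\chi F]$ for $F\in\mathcal H_\nu$.

For the actual $G$, choose such polynomials $G_k$ of degree at most $4q$ with $G_k\to G$ in $L^2$. The operator $\mathcal N_i$ is bounded on each finite sum of chaoses. Hence $G_k$, $\mathcal N_iG_k$ and $\mathcal N_i(G_k^2)$ converge to $G$, $\mathcal N_iG$ and $\mathcal N_i(G^2)$ in every $L^s$ with $s<\infty$. Since $\psi$, $\psi'$ and $\psi''$ are bounded and Lipschitz, the corresponding variables converge to $\chi$ and $\chi_i$ in $L^2$. The identity therefore passes to the limit. $\square$
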